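\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\QED{\hfill $\Box$\par\vskip 5pt}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \bf The Optimal Cost of Direction Finding}

\vspace{5pt}
{\Large \bf in the Conditional Gradient Method}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The conditional gradient method minimizes a convex function with curvature constant $C$ over the convex hull of $n$ points in $O(C/\varepsilon)$ steps, and each step examines all the points. We give a randomized threshold version with the same bound on the number of steps. For $n\geq C/\varepsilon$, its whole direction finding work amounts on average to $O((C/\varepsilon)^{1/3})$ passes over the points. It uses no momentum, no norm, and no knowledge of $C$. This bound is optimal among methods with sparse iterates, whereas every deterministic sparse method needs order $C/\varepsilon$ passes. More generally, for every H\"older exponent we determine up to constant factors the number of rounds needed by column generation with working sets of a given size.
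\end{abstract}

\section{Introduction}\label{sc:1}

Let $D$ be the convex hull of points $v^{1},\ldots,v^{n}\in\mathbb{R}^{d}$, which we call vertices, and let $f$ be a smooth convex function. We study the problem
\begin{equation}\label{eq:1.1}
\min_{x\in D}\to f(x),
\end{equation}
write $f^{*}$ for its optimal value, and set $\Delta(x)=f(x)-f^{*}$. In sparse regression, classification, and column generation the list of vertices is very long. One wants a solution composed of few of them, and one wants to go through the list as seldom as possible.

The conditional gradient method (CGM) \cite{FW56,LP66} meets the first requirement. At the current point $x$ it computes the numbers
$$
u_{i}(x)=\langle f'(x),x-v^{i}\rangle,\quad i=1,\ldots,n,
$$
and moves toward a vertex with the largest one. We call $u_{i}(x)$ the {\em price} of $v^{i}$, and the computation of all $n$ prices at one point a {\em scan}. Suppose for the moment that $f'$ is Lipschitz continuous, let $C$ be the curvature constant of $f$ on $D$, and set $N=C/\varepsilon$. Then (CGM) attains $\Delta(x)\leq\varepsilon$ with $O(N)$ steps and vertices, and this order cannot be improved in general \cite{Cla10,Jag13}. But it computes order $nN$ prices.

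Several modifications aim at reducing this expense. Konnov \cite{Kon18} and Braun, Pokutta and Zink \cite{BPZ17} accept any vertex whose price reaches a threshold, and lower the threshold when there is no such vertex. Both papers report considerable savings in tests; in \cite{Kon18} the vertices are tried cyclically. Their estimates show that the order of the number of steps is preserved, but each step may still need a scan. Uniform subsampling of the vertices \cite{KPA18} makes a step cheaper and increases the bound on the number of steps by the same factor. Thus all these guarantees remain $O(nN)$ prices. If sparsity is abandoned, the accelerated entropy method \cite{Nes05} needs $O(\sqrt{N\ln n})$ scans.

In this paper, we find how much an inexact choice of direction can save. We first show that inserting all improving vertices into a working set gives the error $O(C/k^{3})$ after $k$ scans. The working set may then become huge, so we next combine the threshold scheme of \cite{Kon18} with a weighted random choice of vertices. The resulting method makes $O(N)$ ordinary conditional gradient steps and, for $n\geq N$, computes $O(nN^{1/3})$ prices on average. Finally, we prove matching lower bounds. With working sets of $M$ vertices, where $M$ is between a constant multiple of $N$ and $n/2$, the optimal number of rounds has order
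$$
N^{1/3}\min\{N,\ \ln n/\ln M\}^{2/3}
$$
for randomized methods and order $N$ for deterministic ones. In particular, no deterministic selection rule improves the worst-case order $nN$ while keeping the iterates sparse. All the results are proved for an arbitrary H\"older exponent.

The reweighting of violated constraints is due to Clarkson \cite{Cla95}, and our Lemma \ref{lm:4.2} is a sequential relative of the sampling lemma in \cite{GW01}. Assadi \cite{Ass24} and Objois and Vladu \cite{OV25} used reweighting to solve linear problems in $O(\varepsilon^{-1}\ln n)$ rounds. We combine it with the descent that smoothness provides.

The exponent $1/3$ is known, up to logarithms, in two related settings. Carmon, Jambulapati, Jin and Sidford \cite{CJJS24} minimize the maximum of $n$ smooth convex functions with $\tilde O(n\varepsilon^{-1/3}+\varepsilon^{-2})$ evaluations by ball acceleration. They also treat the minimum enclosing ball problem, which is dual to a quadratic instance of (\ref{eq:1.1}). Next, the error $\tilde O(k^{-3})$ after $k$ gradients was recently attained on the $\ell_{1}$ ball for functions that are smooth in the Euclidean norm \cite{Ouy26,MBGM26,LGD26}. The Euclidean constant can exceed $C$ by a factor of order $n$, and those methods are not required to be sparse. To our knowledge, no bound of smaller order than $nN$ prices was known for sparse methods under the curvature assumption alone.

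\section{Properties of conditional gradient steps}\label{sc:2}

The following assumptions are used throughout.

\medskip
{\bf (H)} {\em $D={\rm conv}\{v^{1},\ldots,v^{n}\}$ with $n\geq2$, the function $f$ is convex and differentiable on an open convex set containing $D$, and there are $\nu\in(0,1]$ and $C>0$ such that}
\begin{equation}\label{eq:2.1}
f(x+\lambda(y-x))\leq f(x)+\lambda\langle f'(x),y-x\rangle+C\lambda^{1+\nu}
\quad\forall x,y\in D,\ \lambda\in[0,1].
\end{equation}

This condition is affine invariant. If $f'$ is $\nu$-H\"older continuous with constant $L$ in some norm, it holds with $C=L({\rm Diam}\,D)^{1+\nu}/(1+\nu)$. Given an accuracy $\varepsilon\in(0,C]$, we set
$$
N=(C/\varepsilon)^{1/\nu},\qquad \alpha=\nu/(1+2\nu).
$$
The usual bound for (CGM) is $O(N)$ steps; see e.g. \cite{Nes18}. In the Lipschitz case $\nu=1$ and $\alpha=1/3$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ below depend only on $\nu$.

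We write $[t]_{+}=\max\{t,0\}$ and $\mu(x)=\max_{i}u_{i}(x)$. We also fix a solution $x^{*}=\sum_{i}\xi_{i}v^{i}$ of (\ref{eq:1.1}), where $\xi_{i}\geq0$ and $\sum_{i}\xi_{i}=1$. By convexity,
\begin{equation}\label{eq:2.2}
\Delta(x)\leq\langle f'(x),x-x^{*}\rangle=\sum_{i}\xi_{i}u_{i}(x)\leq\mu(x)\quad\forall x\in D.
\end{equation}

Let $u=u_{i}(x)>0$. A {\em step} from $x$ toward $v^{i}$ gives the point $x^{+}=x+\lambda(v^{i}-x)$, where $\lambda$ is the largest of the numbers $1,1/2,1/4,\ldots$ that satisfies the Armijo condition $f(x^{+})\leq f(x)-\lambda u/2$. We call $u$ the price of this step.

\begin{lemma}\label{lm:2.1}
Let {\bf (H)} hold and $x\in D$.

(i) We have $\mu(x)\leq\Delta(x)+C$. If $u_{j}(x)=\mu(x)$, then $\Delta(v^{j})\leq C$.

(ii) If $\Delta(x)\leq C$, then a step from $x$ with price $u>0$ is well defined, and
\begin{equation}\label{eq:2.3}
f(x)-f(x^{+})\geq\frac{u}{4}\Big(\frac{u}{2C}\Big)^{1/\nu}.
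\end{equation}
\end{lemma}
{\bf Proof.} Taking $\lambda=1$ in (\ref{eq:2.1}) gives $0\leq\Delta(v^{j})\leq\Delta(x)-\mu(x)+C$. Together with (\ref{eq:2.2}), this proves (i). In (ii) we then have $u\leq2C$, so $\bar\lambda=(u/(2C))^{1/\nu}\leq1$. By (\ref{eq:2.1}), the Armijo condition holds for all $\lambda\in(0,\bar\lambda]$. The chosen step-size is therefore at least $\bar\lambda/2$, which gives (\ref{eq:2.3}). \QED

Only (\ref{eq:2.3}) will be used. Hence, if $C$ and $\nu$ are known, one may take $\lambda=\bar\lambda$ and compute no function values.

Both methods below start from a vertex $w^{0}=v^{j}$ such that $u_{j}(v^{1})=\mu(v^{1})$, which is found by one scan. They never increase $f$. Therefore $\Delta(x)\leq C$, $\mu(x)\leq2C$, and (\ref{eq:2.3}) hold at all their iterates.

\section{Insertion of all improving vertices}\label{sc:3}

The reason for the exponent $1/3$ is seen most easily in a classical scheme, namely simplicial decomposition \cite{Hoh77} with the multiple pricing that is customary in column generation \cite{LD05}.

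\medskip
\noindent{\bf Method (CGMA).}

{\em Step 0:} Let $I_{0}$ consist of the index of $w^{0}$. Set $k=0$.

{\em Step 1:} Find a minimizer $x^{k}$ of $f$ on ${\rm conv}\{v^{i}\ |\ i\in I_{k}\}$.

{\em Step 2:} Find $V_{k}=\{i\ |\ u_{i}(x^{k})>0\}$ by a scan. If $V_{k}=\emptyset$, stop. Otherwise set $I_{k+1}=I_{k}\cup V_{k}$, $k=k+1$ and go to Step 1.
\medskip

If the method stops, then $x^{k}$ is a solution by (\ref{eq:2.2}).

\begin{theorem}\label{thm:3.1}
Let {\bf (H)} hold. Then the iterates of (CGMA) satisfy
$$
\Delta(x^{k})\leq 8C/k^{1+2\nu},\quad k=1,2,\ldots
$$
\end{theorem}
{\bf Proof.} Write $\Delta_{j}=\Delta(x^{j})$ and suppose that $\Delta_{k}>0$. The optimality of $x^{j}$ gives $u_{i}(x^{j})\leq0$ for $i\in I_{j}$, so the sets $V_{j}$ are pairwise disjoint. Hence the numbers $t_{j}=\sum_{i\in V_{j}}\xi_{i}$ have sum at most 1. By (\ref{eq:2.2}), we have $0<\Delta_{j}\leq t_{j}\mu(x^{j})$ for $j<k$. The point $x^{j+1}$ is at least as good as the result of a step with price $\mu(x^{j})$, so
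$$
\Delta_{j}-\Delta_{j+1}\geq\tfrac14(2C)^{-1/\nu}(\Delta_{j}/t_{j})^{1+1/\nu}.
$$
Since the function $s\mapsto s^{-1/\nu}$ is convex,
$$
\Delta_{j+1}^{-1/\nu}-\Delta_{j}^{-1/\nu}\geq\frac{\Delta_{j}-\Delta_{j+1}}{\nu\Delta_{j}^{1+1/\nu}}
\geq\frac{t_{j}^{-1-1/\nu}}{4\nu(2C)^{1/\nu}}.
$$
Jensen's inequality gives $\sum_{j<k}t_{j}^{-1-1/\nu}\geq k^{2+1/\nu}$. Summing over $j<k$, we obtain $\Delta_{k}\leq2C(4\nu)^{\nu}k^{-1-2\nu}\leq8Ck^{-1-2\nu}$. \QED

Thus a typical scan uncovers only a small part of the mass of $x^{*}$. The largest price must then be much greater than the error, and the next step gives a large descent. We show in Section \ref{sc:5} that this rate is exact. However, the sets $I_{k}$ may contain almost all the vertices, and Step 1 is then as hard as the initial problem.

\section{A threshold method with weighted random selection}\label{sc:4}

We now remove both the working set and the exact minimization. Vertices with high prices will be given greater probabilities of being tried later. We keep the stages and the threshold test of Method (CGMI) in \cite[Section 4]{Kon18}, and change the selection of vertices and the restart rule. The only parameter is the mean number $m$ of random trials between two scans.

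\medskip
\noindent{\bf Method (CGMR).}

{\em Initialization:} Choose an integer $m\geq0$. Find $w^{0}$, and define $\delta_{0}=\mu(w^{0})$ and $\delta_{p}=2^{-p}\delta_{0}$. Set $p=1$.

{\em Step 0:} If $3\delta_{p-1}\leq\varepsilon$, stop and return $w^{p-1}$. Otherwise set $x=w^{p-1}$, $k=1$, $A=0$, and $S_{i}=0$ for all $i$.

{\em Step 1 (Trial):} Let $\pi_{i}=e^{S_{i}}/\sum_{j}e^{S_{j}}$. Toss an independent coin and go to Step 2 with probability $1/(m+1)$. Otherwise draw an index $i$ from the distribution $\pi$ and compute $u_{i}(x)$. If $u_{i}(x)\geq\delta_{p}$, update $x$ by a step toward $v^{i}$. Repeat Step 1.

{\em Step 2 (Scan):} Set $x^{k}=x$ and compute
$$
\mu_{k}=\mu(x^{k}),\qquad b_{k}=\sum_{i}\pi_{i}[u_{i}(x^{k})-\delta_{p}]_{+}.
$$
If $b_{k}=0$, go to Step 4. Otherwise set
$$
a_{k}=\frac{[\ln(\delta_{p}/b_{k})]_{+}}{\mu_{k}},\quad A=A+a_{k},\quad
S_{i}=S_{i}+a_{k}(u_{i}(x^{k})-2\delta_{p})\ \ \forall i.
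$$
If $\delta_{p}A\geq\ln n$, go to Step 4.

{\em Step 3:} Update $x$ by a step toward a vertex with price $\mu_{k}$. Set $k=k+1$ and go to Step 1.

{\em Step 4 (Restart):} Set $w^{p}=x$, $p=p+1$ and go to Step 0.
\medskip

All the $\pi_{i}$ are positive, so $b_{k}=0$ if and only if $\mu_{k}\leq\delta_{p}$. Hence each step of stage $p$ has price at least $\delta_{p}$. The second restart test allows a stage to end while $\mu_{k}$ is still much greater than $\delta_{p}$. We justify this test first.

\begin{lemma}\label{lm:4.1}
Let {\bf (H)} hold. Then $\Delta(w^{p})\leq3\delta_{p}$ for every generated point $w^{p}$.
\end{lemma}
{\bf Proof.} For $p=0$, and for a restart with $b_{k}=0$, this follows from (\ref{eq:2.2}). Consider the remaining case and write $\delta=\delta_{p}$.

We claim that $\sum_{i}e^{S_{i}}$ does not increase during the stage. Only scans with $a_{k}>0$ change it, and for them $e^{a_{k}\mu_{k}}=\delta/b_{k}$. By the mean value theorem,
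$$
e^{a_{k}t}\leq1+a_{k}(\delta/b_{k})[t]_{+}\quad\mbox{for } t\leq\mu_{k}.
$$
Taking $t=u_{i}(x^{k})-\delta$ and averaging, we obtain
$$
\sum_{i}\pi_{i}e^{a_{k}(u_{i}(x^{k})-2\delta)}\leq e^{-a_{k}\delta}(1+a_{k}\delta)\leq1.
$$
The left-hand side is the ratio of the new sum to the old one, so the claim holds. It follows that $S_{i}\leq\ln n$ at all times.

At the restart, the monotonicity of $f(x^{k})$ and (\ref{eq:2.2}) give
$$
A(\Delta(w^{p})-2\delta)\leq\sum_{k}a_{k}(\Delta(x^{k})-2\delta)\leq\sum_{i}\xi_{i}S_{i}\leq\ln n\leq\delta A.
$$
Since $A>0$, the result follows. \QED

Stage $p$ therefore begins with an error at most $6\delta_{p}$. Adding the inequalities (\ref{eq:2.3}) over its steps, with $u$ denoting their prices, we obtain
\begin{equation}\label{eq:4.1}
\sum_{\rm steps}(u/\delta_{p})^{1+1/\nu}\leq N_{p},\quad\mbox{where}\quad N_{p}=24(2C/\delta_{p})^{1/\nu}.
\end{equation}
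The numbers $N_{p}$ are not random. Each term in the sum is at least 1, so the stage has at most $N_{p}$ steps. Let $K_{p}$ be the number of its scans that are not followed by a restart. Each of them is followed by a step, hence $K_{p}\leq N_{p}$, and the stage is finite with probability one.

Next we show that the trials keep the numbers $b_{k}$ small.

\begin{lemma}\label{lm:4.2}
Let {\bf (H)} hold, let $m\geq1$, and let $Q_{p}$ be the sum of $b_{k}/\delta_{p}$ over the scans of stage $p$. Then $\E Q_{p}\leq N_{p}/m$. The mean number of indices drawn in this stage is $m\E(K_{p}+1)$.
\end{lemma}
{\bf Proof.} Number the coin tosses of the stage by $t=1,2,\ldots$ Set
$$
\beta_{t}=\sum_{i}\pi_{i}[u_{i}(x)-\delta_{p}]_{+}/\delta_{p},
$$
where $x$ and $\pi$ are taken just before toss $t$, and set $\beta_{t}=0$ if the stage is already over. Let $Y$ be the sum of $[u_{i}(x)-\delta_{p}]_{+}/\delta_{p}$ over all drawn indices $i$, with $x$ taken at the moment of the draw.

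Given the past, toss $t$ contributes on average $\beta_{t}/(m+1)$ to $Q_{p}$ and $m\beta_{t}/(m+1)$ to $Y$. All contributions are non-negative, so $\E Y=m\E Q_{p}$. Each non-zero term of $Y$ corresponds to a step, hence $Y\leq N_{p}$ by (\ref{eq:4.1}). This gives the first assertion. The same computation with unit contributions gives the second. \QED

\begin{proposition}\label{pro:4.1}
Let {\bf (H)} hold and $m\geq1$. Then, for every $\Lambda>1$,
$$
\E K_{p}\leq\frac{4\Lambda N_{p}}{m}+3N_{p}^{\alpha}\Big(\frac{\ln n}{\ln\Lambda}\Big)^{1-\alpha}.
$$
\end{proposition}
{\bf Proof.} Write $K=K_{p}$, $\delta=\delta_{p}$, and consider an outcome with $K>4\Lambda Q_{p}$. Among the scans $k=1,\ldots,K$, at most $K/4$ have $b_{k}/\delta>1/\Lambda$. Each of these $K$ scans is followed by a step with price $\mu_{k}$. By (\ref{eq:4.1}), at most $K/4$ of them have $(\mu_{k}/\delta)^{1+1/\nu}>4N_{p}/K$. Thus at least $K/2$ of them satisfy
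$$
\delta a_{k}\geq\Big(\frac{K}{4N_{p}}\Big)^{\nu/(1+\nu)}\ln\Lambda.
$$
Scan $K$ did not cause a restart, hence
$$
\frac K2\Big(\frac{K}{4N_{p}}\Big)^{\nu/(1+\nu)}\ln\Lambda<\ln n.
$$
Since $1-\alpha=(1+\nu)/(1+2\nu)$, this means that $K<(4N_{p})^{\alpha}(2\ln n/\ln\Lambda)^{1-\alpha}$. As $2^{1+\alpha}<3$, every outcome satisfies
$$
K\leq4\Lambda Q_{p}+3N_{p}^{\alpha}(\ln n/\ln\Lambda)^{1-\alpha}.
$$
It remains to take expectations and apply Lemma \ref{lm:4.2}. \QED

We can now estimate the work of the whole method. The number $\Lambda$ appears only in the analysis.

\begin{theorem}\label{thm:4.1}
Let {\bf (H)} hold, let $\varepsilon\in(0,C]$, and let $R$ be the total number of scans in (CGMR). Then:

(i) With probability one, the method returns a point $w$ with $\Delta(w)\leq\varepsilon$. There is $c_{1}\geq1$, depending only on $\nu$, such that the numbers of steps, of scans, and of vertices used to form the iterates are all at most $c_{1}N$.

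(ii) If $m\geq1$, then for every $\Lambda\in(1,n]$,
$$
\E R=O\bigg(\frac{\Lambda N}{m}+N^{\alpha}\Big(\frac{\ln n}{\ln\Lambda}\Big)^{1-\alpha}\bigg),
$$
and the mean number of drawn indices is at most $m\E R$.

(iii) If $m=n$, the mean number of computed prices is $O(nN^{\alpha}(\ln n)^{1-\alpha}+N)$. If also $n\geq N$, it is
$$
O(nN^{\alpha})=O\big(n(C/\varepsilon)^{1/(1+2\nu)}\big).
$$
\end{theorem}
{\bf Proof.} Let $P\geq0$ be the first index with $3\delta_{P}\leq\varepsilon$. The method returns $w^{P}$, and $\Delta(w^{P})\leq\varepsilon$ by Lemma \ref{lm:4.1}. If $P=0$, only the two initial scans are made. Otherwise $\delta_{P}>\varepsilon/6$ and $\delta_{0}\leq2C$, hence
$$
1\leq N_{p}\leq24\cdot12^{1/\nu}\,2^{-(P-p)/\nu}N,\quad p=1,\ldots,P.
$$
Summing geometric series, we obtain
$$
\sum_{p=1}^{P}N_{p}=O(N),\qquad P\leq\sum_{p=1}^{P}N_{p}^{\alpha}=O(N^{\alpha}).
$$
The vertices used are $v^{1}$, $w^{0}$, and the targets of the steps, while $R=2+\sum_{p}(K_{p}+1)$. So (i) follows from (\ref{eq:4.1}), and (ii) follows from Proposition \ref{pro:4.1} and Lemma \ref{lm:4.2}.

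For $m=n$ the mean number of prices is at most $2n\E R$. The choice $\Lambda=2$ gives the first bound in (iii). The choice $\Lambda=n^{\alpha}$ gives $O(n^{\alpha}N+nN^{\alpha})$, and $n^{\alpha}N\leq nN^{\alpha}$ when $n\geq N$. \QED

The method uses neither $C$ nor $\nu$, so these bounds hold for all admissible pairs $(C,\nu)$ at once. Randomness affects the running time but not the accuracy guarantee. Also, $\pi$ is fixed between two scans, so all the trial indices of this period can be drawn as one batch.

\section{Lower complexity bounds}\label{sc:5}

In this section $D$ is the standard simplex in $\mathbb{R}^{n}$, and the $v^{i}$ are the coordinate vectors. For a set of indices $I$, let $D_{I}$ be the face spanned by the $v^{i}$ with $i\in I$, let $\chi(I)$ be the indicator vector of $I$, and let $x(I)=\sum_{i\in I}x_{i}$.

We use a generous model of column generation. A {\em method of width $M$} works in rounds. In each round it builds a set $I$ with $|I|\leq M$, starting from the empty set and adding indices one at a time.
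\begin{itemize}
\item After each addition, it is told $f(x)$ and $\partial f(x)/\partial x_{i}$ for all $x\in D_{I}$ and $i\in I$.
\item When it closes the round, it is told the whole gradient $f'(x)$ for all $x\in D_{I}$.
\end{itemize}
The method remembers everything and may perform any computations. Its output must lie in the face of its last round. Thus restricted problems are solved for free, and one round may contain any number of scans.

Let $R_{\rm det}$ be the least number of rounds within which some deterministic method of width $M$ attains $\Delta\leq\varepsilon$ for every $f$ satisfying {\bf (H)} with the given $C$ and $\nu$. Define $R_{\rm ran}$ in the same way for randomized methods that succeed with probability at least $2/3$ for every such $f$.

As in \cite{GN15}, the hard functions are smoothed maxima of linear forms that can be discovered only one after another. Hiding the forms among many candidates is an idea used in \cite{CJJS21}. The smoothing of \cite{GN15} would lose a logarithm here, so we use a nested one.

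Given sets of indices $B_{1},\ldots,B_{K}$ and a number $\gamma>0$, put
$$
\rho=\frac{\gamma}{2K},\qquad \psi(t)=[t]_{+}-\rho\big(1-e^{-[t]_{+}/\rho}\big),\qquad g_{k}(x)=-x(B_{k}),
$$
and define
\begin{equation}\label{eq:5.1}
h_{K}=g_{K},\qquad h_{k}=g_{k}+\psi(h_{k+1}-g_{k})\ \ (k<K),\qquad f=\tfrac12C\rho^{\nu}h_{1}.
\end{equation}

\begin{lemma}\label{lm:5.1}
Fix $K$, $\gamma$, $C$ and $\nu$, and let $f$ be defined by (\ref{eq:5.1}).

(i) The function $f$ satisfies {\bf (H)}.

(ii) If $x\in D$ and $x(B_{k})=0$, then $f'(x)=-\sum_{l\leq k}\theta_{l}\chi(B_{l})$ with $\theta_{l}\geq0$. The numbers $\theta_{l}$ and $f(x)$ are determined by $x$ and $B_{1},\ldots,B_{k-1}$.

(iii) If, in addition, some $y\in D$ satisfies $y(B_{l})\geq\gamma$ for all $l$, then
$$
\Delta(x)\geq C\gamma^{1+\nu}/(8K^{\nu}).
$$
\end{lemma}
{\bf Proof.} (i) The derivative $\psi'(t)=1-e^{-[t]_{+}/\rho}$ is non-negative, non-decreasing, and Lipschitz continuous. By backward induction, each $h_{k}$ is convex and has a locally Lipschitz gradient on $\mathbb{R}^{n}$.

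Restrict all the functions to a segment $x+\lambda(y-x)$ with $x,y\in D$, and denote derivatives in $\lambda$ by dots. Then $\dot g_{k}$ is constant and $|\dot g_{k}|\leq1$. With $\sigma_{k}=\psi'(h_{k+1}-g_{k})\in[0,1)$ we have
$$
\dot h_{k}=(1-\sigma_{k})\dot g_{k}+\sigma_{k}\dot h_{k+1},
$$
so $|\dot h_{k}|\leq1$ for all $k$. From $1-\sigma_{k}=e^{-[h_{k+1}-g_{k}]_{+}/\rho}$ we obtain $|\dot\sigma_{k}|\leq2(1-\sigma_{k})/\rho$ almost everywhere. Therefore, almost everywhere,
$$
|\ddot h_{k}|=|\dot\sigma_{k}(\dot h_{k+1}-\dot g_{k})+\sigma_{k}\ddot h_{k+1}|
\leq(1-\sigma_{k})\frac4\rho+\sigma_{k}|\ddot h_{k+1}|.
$$
Since $\ddot h_{K}=0$, induction gives $|\ddot h_{1}|\leq4/\rho$. The error of the linear approximation of $h_{1}$ at $\lambda=0$ is thus at most $\min\{2\lambda,2\lambda^{2}/\rho\}\leq2\lambda^{1+\nu}\rho^{-\nu}$. This proves (\ref{eq:2.1}).

(ii) The inequalities $t-\rho\leq\psi(t)\leq[t]_{+}$ give
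\begin{equation}\label{eq:5.2}
h_{l+1}-\rho\leq h_{l}\leq\max\{g_{l},h_{l+1}\},\quad l<K.
\end{equation}
In particular, all the $h_{l}$ are non-positive on $D$. Since $g_{k}(x)=0$, and both $\psi$ and $\psi'$ vanish on $(-\infty,0]$, we have $h_{k}(x)=0$ and $h_{k}'(x)=-\chi(B_{k})$. The assertion follows by applying (\ref{eq:5.1}) for the indices $k-1,\ldots,1$.

(iii) By (\ref{eq:5.2}), $h_{1}(x)\geq h_{k}(x)-K\rho=-\gamma/2$ and $h_{1}(y)\leq-\gamma$. Hence $\Delta(x)\geq C\rho^{\nu}\gamma/4\geq C\gamma^{1+\nu}/(8K^{\nu})$. \QED

Part (ii) has the following consequence. While $I\cap B_{k}=\emptyset$, the answers inside a round are determined by $B_{1},\ldots,B_{k-1}$. The answer at the closing of such a round is determined by $B_{1},\ldots,B_{k}$.

\begin{theorem}\label{thm:5.1}
Let $\varepsilon\in(0,C]$ and $2c_{1}N\leq M\leq n/2$. Then
$$
R_{\rm det}=\Theta(N),\qquad
R_{\rm ran}=\Theta\bigg(N^{\alpha}\min\Big\{N,\frac{\ln n}{\ln M}\Big\}^{1-\alpha}\bigg).
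$$
The lower bounds hold for all $2\leq M\leq n/2$.
\end{theorem}
{\bf Proof.} {\em Part 1: Upper bounds.} We run (CGMR) in rounds. A round begins with all the vertices used so far, including the one selected by the latest scan, if any. By Theorem \ref{thm:4.1}(i) there are at most $M/2$ of them. Drawn indices are added as they appear. The round is closed at the next scan, or when a drawn index would exceed the capacity $M$.

For $m=0$ the method is deterministic and has at most $c_{1}N$ rounds. This bounds both $R_{\rm det}$ and $R_{\rm ran}$.

Now let $m=M$. A round that is closed without a scan contains at least $M/2$ draws, so the mean number of rounds is at most $3\E R$. Take $\Lambda=M^{\alpha}$ in Theorem \ref{thm:4.1}(ii). Since $M\geq N$, we have $\Lambda N/m\leq N^{\alpha}$, and hence $\E R=O(N^{\alpha}(\ln n/\ln M)^{1-\alpha})$. By Markov's inequality, the method finishes within three times its mean number of rounds with probability at least $2/3$.

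{\em Part 2: The deterministic lower bound.} Consider a successful method with $r$ rounds; a shorter run can be extended by repeating its last round. Take $K=r$ and $\gamma=1/2$. Suppose that $B_{1},\ldots,B_{k-1}$ were defined in the first $k-1$ rounds. Inside round $k$ we give the answers that correspond to $I\cap B_{k}=\emptyset$. When the round is closed with a set $I$, we define $B_{k}$ as the complement of $I$ and give the closing answer.

By Lemma \ref{lm:5.1}(ii), all the answers agree with the final function $f$. Each $B_{k}$ has at least $n/2$ elements, so the barycenter $y$ of $D$ satisfies $y(B_{k})\geq\gamma$. The output $x$ satisfies $x(B_{K})=0$. Hence $\varepsilon\geq C/(32r^{\nu})$, that is, $r\geq32^{-1/\nu}N$.

{\em Part 3: The randomized lower bound.} Consider a successful method with at most $r$ rounds. Set
$$
K=4r,\qquad q=\lfloor\ln n/\ln(2M)\rfloor\geq1,\qquad \gamma=1/\lceil K/q\rceil.
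$$
Label $(2M)^{q}$ of the vertices by the words of length $q$ in an alphabet of $2M$ letters. Let $\eta_{1},\ldots,\eta_{K}$ be independent uniform letters. Let $B_{k}$ consist of the words that have the letter $\eta_{k}$ in position $k$ modulo $q$. Any $q$ or fewer consecutive sets $B_{k}$ have a common vertex. Split $1,\ldots,K$ into $\lceil K/q\rceil$ such blocks and average their common vertices. This gives $y\in D$ with $y(B_{k})\geq\gamma$ for all $k$.

Fix the random bits of the method. We divide its run into levels, the first of which begins with the run. Level $k$ ends with a {\em hit} as soon as the current set $I$ meets $B_{k}$. This may happen at once, and any pending answer is then postponed to the next level. If the round is closed before a hit, the closing answer is given, $I$ is emptied, and the level ends with a {\em miss}. In both cases level $k+1$ begins, unless $k=K$ or the run is over.

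All the answers given during level $k$ are determined by $B_{1},\ldots,B_{k}$. By induction, whether level $k$ begins, and the state of the method at that moment, are determined by $\eta_{1},\ldots,\eta_{k-1}$. Let $J_{k}$ be the set with which the method would close its current round if all further answers in this round were those for $I\cap B_{k}=\emptyset$. This set is also determined by $\eta_{1},\ldots,\eta_{k-1}$, and $|J_{k}|\leq M$. If $J_{k}\cap B_{k}=\emptyset$, the actual run follows this course and the level is a miss. The words in $J_{k}$ use at most $M$ letters in the relevant position. So each level that begins is a miss with conditional probability at least $1/2$.

Let $T$ be the number of levels that begin. Every miss closes a round, hence $\E T\leq2r$, and $T<K$ with probability at least $1/2$. In this event the run ends with a miss at level $T$, so the output satisfies $x(B_{T})=0$. Lemma \ref{lm:5.1}(iii) and the inequality $\gamma\geq\frac12\min\{1,q/K\}$ then give
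\begin{equation}\label{eq:5.3}
\Delta(x)\geq\frac{C}{32K^{\nu}}\min\{1,q/K\}^{1+\nu}.
\end{equation}
Averaging over the random bits, we find one choice of the letters for which (\ref{eq:5.3}) holds with probability at least $1/2$. The method fails with probability at most $1/3$, so the right-hand side of (\ref{eq:5.3}) is at most $\varepsilon=CN^{-\nu}$.

If $K\leq q$, this gives $K=\Omega(N)$. If $K>q$, it gives $K^{1+2\nu}\geq N^{\nu}q^{1+\nu}/32$, that is, $K=\Omega(N^{\alpha}q^{1-\alpha})$. Since $K=4r$ and $q\geq\ln n/(4\ln M)$, the proof is complete. \QED

We now count individual prices. We call a method {\em sparse} if it keeps a growing pool of at most $n/4$ vertices, and its query points and output lie in the face spanned by the current pool. It knows $f$ on this face for free, and pays one unit for each price $u_{i}(x)$ of a vertex outside the pool.

\begin{theorem}\label{thm:5.2}
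There is $c_{0}$, depending only on $\nu$, with the following property. If $N\geq c_{0}$ and $n\geq c_{0}N$, then the least worst-case number of prices with which a sparse method attains $\Delta\leq\varepsilon$ under {\bf (H)} is

(i) $\Theta(n(C/\varepsilon)^{1/\nu})$ for deterministic methods;

(ii) $\Theta(n(C/\varepsilon)^{1/(1+2\nu)})$ for randomized methods with success probability at least $2/3$.
\end{theorem}
{\bf Proof.} If $c_{0}\geq4c_{1}$, then (CGMR) is sparse. The upper bounds follow from Theorem \ref{thm:4.1} with $m=0$ and $m=n$, respectively, and Markov's inequality.

Conversely, a sparse method that computes $T$ prices can be run with width $\lfloor n/2\rfloor$ in at most $1+T/\lfloor n/4\rfloor$ rounds. Indeed, let each round contain the pool, as it grows, and the next $\lfloor n/4\rfloor$ priced vertices. By Theorem \ref{thm:5.1}, this number of rounds is $\Omega(N)$ in case (i) and $\Omega(N^{\alpha})$ in case (ii). For $c_{0}$ large enough, the additive 1 is absorbed. \QED

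Lemma \ref{lm:5.1} also shows that the rate in Theorem \ref{thm:3.1} is exact. Given $k$, take $K=k+2$, $n=K+1$, $B_{l}=\{l+1\}$, and $\gamma=1/K$. Then $w^{0}=v^{2}$. By part (ii) of the lemma, if $x(B_{l})=0$, then only vertices in $B_{1}\cup\cdots\cup B_{l}$ can have positive prices at $x$. Induction gives $I_{j}\subseteq B_{1}\cup\cdots\cup B_{j+1}$ in (CGMA). Hence $x^{k}(B_{K})=0$ and
$$
\Delta(x^{k})\geq C/(8(k+2)^{1+2\nu}).
$$

\section{Comparison of computational expenses}\label{sc:6}

Table \ref{tbl:1} collects the bounds for $\nu=1$ in the range of Theorem \ref{thm:5.2}. The deterministic lower bound applies, in particular, to the threshold method of \cite{Kon18} with cyclic selection, when it is started at a vertex.

\begin{table}[h]
\caption{Worst-case expenses for $N=C/\varepsilon$}\label{tbl:1}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Method & vertices used & prices \\
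\hline
(CGM), threshold versions \cite{Kon18,BPZ17} & $O(N)$ & $O(nN)$ \\
Any deterministic sparse method & $\leq n/4$ & $\Omega(nN)$ \\
\hline
(CGMR) with $m=n$ & $O(N)$ & $O(nN^{1/3})$ on average \\
Any randomized sparse method & $\leq n/4$ & $\Omega(nN^{1/3})$ \\
\hline
\end{tabular}
\end{center}
\end{table}

The tests in \cite{Kon18} count partial derivatives on a simplex. On the standard simplex we have $u_{i}(x)=\langle f'(x),x\rangle-\partial f(x)/\partial x_{i}$. In (CGMR), the first term takes $O(N)$ partial derivatives at each of $O(N)$ distinct points. The mean total is therefore $O(nN^{1/3}+N^{2})$ partial derivatives. For $n\geq N^{5/3}$ this equals the number of entries in $O(N^{1/3})$ gradients, against $O(\sqrt{N\ln n})$ gradients for the accelerated entropy method.

These are worst-case estimates, and we have made no numerical tests. The lower bounds concern methods of bounded width and sparse methods. Accuracy is measured throughout by $\Delta(x)$, which the restart test of (CGMR) certifies. We have not determined the optimal cost of the stronger requirement $\mu(x)\leq\varepsilon$.

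\end{document}
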